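\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prop}{\mathrm{PROP}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Tight Bounds for Proportional Group Fair Divisions and One-Sided Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods are to be divided among $k\ge2$ nonempty groups of $n_1,\dots,n_k$ agents with nonnegative additive valuations. Let $\prop(n_1,\dots,n_k)$ be the least $c$ for which proportionality up to $c$ goods can always be achieved. Shekhovtsov, Sokolov, Cherniavskii and Kupavskii determined this quantity up to a polylogarithmic factor. We give a short, self-contained proof of their theorem that also removes this factor: $\prop(n_1,\dots,n_k)=\Theta(\sqrt{n/k})$, where $n=n_1+\dots+n_k$.

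For the upper bound, a few goods are handed out so as to minimize one potential function. The others are divided using a one-sided form of the Koml\'os theorem. Its proof, adapted from Karingula and Lovett, is included in full.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Fair division}

In group fair division, each group receives one bundle of goods, and every member judges that bundle by her own valuation. Let the set $[n]$ of agents be split into $k$ nonempty groups $N_1,\dots,N_k$ of sizes $n_1\ge\dots\ge n_k$, and let $G$ be a finite set of goods. Agent $j$ has a value $\mu_j(g)\ge0$ for each good $g$, and values a set $B\subseteq G$ at $\mu_j(B)=\sum_{g\in B}\mu_j(g)$. A single group can take everything, so we assume throughout that $k\ge2$.

\begin{definition}
For a positive integer $c$, a partition $G=B_1\sqcup\dots\sqcup B_k$ is \emph{PROP-$c$} if for every $i\in[k]$ and $j\in N_i$, some set $C\subseteq G\setminus B_i$ of at most $c$ goods satisfies
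\[
\mu_j(B_i\cup C)\ge \mu_j(G)/k .
\]
We write $\prop(n_1,\dots,n_k)$ for the least $c$ such that every instance with these group sizes has a PROP-$c$ partition.
\end{definition}

\citet{MM} showed that this quantity lies between $\Omega(\max_i \frac ik\sqrt{n_i})$ and $O(\sqrt{n_1})$, which settles the case of equal groups. For arbitrary groups, the average size turns out to be the relevant parameter.

\begin{theorem}[{\citealp[Theorem 2]{SSCK}}]\label{thm:old}
For $k\ge 2$ and positive integers $n_1\ge\dots\ge n_k$ with sum $n$,
\[
\Omega\left(\sqrt{\frac nk}\right)=\prop(n_1,\dots,n_k)=O\left(\sqrt{\frac nk\left(\ln^{3/2}\frac{n_1k}{n}+1\right)}\right).
\]
\end{theorem}

The purpose of this paper is to give a simpler proof of Theorem~\ref{thm:old}. The proof yields the following stronger statement.

\begin{theorem}\label{thm:main}
For $k\ge2$ and positive integers $n_1,\dots,n_k$ with sum $n$,
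\[
\frac1{26}\sqrt{\frac nk}\le \prop(n_1,\dots,n_k)\le 218\sqrt{\frac nk}.
\]
\end{theorem}

We have not optimized the constants, and we make no claim about running time.

\paragraph{Our contributions}
\begin{itemize}
\item We replace the gifting algorithm of \citet{SSCK} by one extremal choice, which is analyzed in a few lines.
\item After this choice, the goods that are left form a Koml\'os-type instance. The top-down Beck--Fiala theorem, partial coloring and the recursion over groups are no longer needed, and the logarithmic factor disappears.
\item We obtain the lower bound by a single summation of inequalities.
\end{itemize}

\subsection{Discrepancy}

Giving each group a $1/k$ fraction of every good would be exactly proportional. Discrepancy theory measures the cost of rounding such fractional solutions. Here only errors in one direction matter, which leads to the following notion from \citet{SSCK}. We phrase it with valuations in place of matrix rows.

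\begin{definition}[One-sided discrepancy]
The \emph{shortfall} of a partition $G=B_1\sqcup\dots\sqcup B_k$ is the maximum of $\mu_j(G)/k-\mu_j(B_i)$ over all $i\in[k]$ and $j\in N_i$. We write $\disc^k_>(n_1,\dots,n_k)$ for the least $d$ such that every instance with these group sizes and with all $\mu_j(g)\in[0,1]$ has a partition of shortfall at most $d$.
\end{definition}

The two quantities agree up to a constant factor. The reduction is essentially that of \citet[Theorem 5.3]{MM}.

\begin{lemma}\label{lem:reduction}
For $k\ge 2$ and every positive integer $h\ge\disc^k_>(n_1,\dots,n_k)$,
\[
\disc^k_>(n_1,\dots,n_k)\le\prop(n_1,\dots,n_k)\le 2h .
\]
\end{lemma}

\begin{proof}
If all values lie in $[0,1]$, a PROP-$c$ partition has shortfall at most $c$. This is the first inequality.

For the second, let $T_j$ consist of the $2h$ goods that agent $j$ values most, with $T_j=G$ if $|G|<2h$. Each good outside $T_j$ is worth at most $\theta_j=\mu_j(T_j)/(2h)$ to her. So the valuation $B\mapsto\mu_j(B\setminus T_j)/\theta_j$, read as zero if $\theta_j=0$, gives each good a value in $[0,1]$. Take a partition with shortfall at most $h$ for these valuations. For $j\in N_i$ it satisfies
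\[
\mu_j(B_i\setminus T_j)\ge \mu_j(G\setminus T_j)/k-\mu_j(T_j)/2 .
\]
Adding $\mu_j(T_j)$ and using $k\ge2$, we get $\mu_j(B_i\cup T_j)\ge\mu_j(G)/k$. Take $C=T_j\setminus B_i$.
\end{proof}

Since $n\ge k$, we have $2\lceil108\sqrt{n/k}\,\rceil\le218\sqrt{n/k}$. Theorem~\ref{thm:main} therefore follows from the next result.

\begin{theorem}\label{thm:disc}
For $k\ge2$ and positive integers $n_1,\dots,n_k$ with sum $n$,
\[
\frac1{26}\sqrt{\frac nk}\le \disc^k_>(n_1,\dots,n_k)\le 108\sqrt{\frac nk}.
\]
\end{theorem}

\paragraph{Our techniques.}
We keep the central idea of \citet{SSCK}: before rounding, give a few goods away as \emph{gifts}. A gift lowers an agent's share of the remaining goods by at most $1/k$, while its recipients enjoy its whole value. Fix $c$ of order $\sqrt{n/k}$, and let $w_j$ be $c$ plus the value of her group's gifts to agent $j$. She can then afford a rounding error of $w_j$.

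The new step is to choose the gifts so as to minimize their number plus a constant multiple of $\sum_j1/w_j$. Comparison with making no gifts shows that there are $O(n/c)$ of them. Comparison with making one more gift shows that, when agent $j$ measures value in units of $w_j$, every remaining good has small Euclidean norm within each group. This is exactly the hypothesis of the Koml\'os problem.

For the lower bound we use Hadamard matrices with repeated columns \citep{MM} and pairs of complementary agents \citep{MS}. As in \citet{SSCK}, large groups are cut into teams that care about disjoint blocks of goods. Our modification is to let one agent in each group value all the goods outside that group's blocks. The constraints can then be added up directly, without treating large and small groups separately.

\paragraph{Organization.}
Section~\ref{sec:komlos} states the rounding theorem, and Section~\ref{sec:rounding} proves it. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two bounds in Theorem~\ref{thm:disc}. None of the proofs relies on a cited result.

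\subsection{Discrepancy and the Koml\'os Problem}\label{sec:komlos}

Koml\'os conjectured that vectors of Euclidean norm at most $1$ always have a signed sum whose coordinates are bounded by an absolute constant. \citet{GFL} proved this, and \citet{KL} found a short elementary proof. We need a version that bounds the coordinates from below only, but allows more than two options for each summand.

\begin{theorem}[One-sided rounding]\label{thm:rounding}
Let $\delta>0$. Let $U_1,\dots,U_m\subset\R^n$ be finite sets of Euclidean diameter at most $\delta$, and let $x_g$ be a point in the convex hull of $U_g$ for each $g\in[m]$. Then there are $u_g\in U_g$ such that, coordinatewise,
\[
\sum_{g=1}^m u_g\ge\sum_{g=1}^m x_g-27\delta\one .
\]
\end{theorem}

We claim no novelty for this theorem. Up to the constant, it follows from the Koml\'os theorem by the dyadic rounding of \citet{LSV}. For selections from sets, this reduction appears in \citet[Section 7]{AB}, who build on \citet{BDGL}. We prove the theorem from scratch, so that the whole argument can be checked here.

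\subsection{Related work}

\paragraph{Group fair division.}
\citet{MS} brought discrepancy into the subject and found the order $\sqrt n$ for a fixed number of groups. The dependence on $k$ was then improved by \citet{CLS}, \citet{MM} and \citet{SSCK}. The last of these is the closest to our work, and its upper bound is the best earlier one that we know. It is proved by iterating the partial coloring lemma of \citet{LM} to obtain a non-uniform Beck--Fiala bound. That bound is applied along a binary tree of groups, after an algorithm that maintains a set of active agents has chosen the gifts.

Substituting the Koml\'os theorem directly into that scheme still leaves a logarithm. There the error of row $j$ is measured against $\sqrt{\Delta_j}$, where $\Delta_j$ bounds the column sums from row $j$ downwards. After this normalization, the squared norm of a column can be a harmonic sum.

\paragraph{Discrepancy.}
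The classical bound for $n$ constraints is due to \citet{Spencer}, and \citet{DS} extended it to many colors. Earlier bounds for the Koml\'os problem include those of \citet{Ban} and \citet{BJ}. \citet{Hollom} gives another elementary proof of the conjecture, and \citet[Theorem A.3]{AS} use dyadic rounding for a multicolor statement about matrices. Sums of reciprocals are familiar barrier functions in discrepancy algorithms; see, for example, \citet{BLV}. Here such a sum is used to select the gifts.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. Inequalities between vectors are coordinatewise. The Euclidean and maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

\section{Proof of Theorem~\ref{thm:rounding}}\label{sec:rounding}

For $s\ge0$, equip $\Omega_s=\R^n\times\{0,1\}^s\subset\R^{n+s}$ with the product of Lebesgue measure and counting measure. We identify $v\in\R^n$ with $(v,0)\in\R^{n+s}$. A \emph{density} is a Borel function $P\colon\Omega_s\to[0,\infty)$ with integral $1$ and a finite first moment. Its mean is denoted by $\overline P\in\R^{n+s}$.

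The following lemma and its proof are those of \citet[Lemma 1.4]{KL}. We use densities in place of finitely supported distributions, which saves a discretization step.

\begin{lemma}\label{lem:split}
Let $P$ be a density on $\Omega_s$, and let $v_1,\dots,v_m\in\R^n$ satisfy
\begin{equation}\label{eq:shift}
\int|P(x+6v_g)-P(x)|\,dx\le\frac23\qquad\text{for all }g\in[m].
\end{equation}
Then there are signs $\eps_g\in\{-1,1\}$ and a random point $Y\in\Omega_s$ such that $P(Y)>0$ almost surely and $\E Y=\overline P+\sum_g\eps_gv_g$.
\end{lemma}

\begin{proof}
We use induction on $m$, for all $s$ at once. If $m=0$, let $Y$ have density $P$. Otherwise put $v=v_m$ and define $Q$ on $\Omega_{s+1}$ by
\[
Q(x,0)=\tfrac12\max\{P(x+3v),P(x-3v)\},\qquad
Q(x,1)=\tfrac12\min\{P(x+3v),P(x-3v)\}.
\]
The sum $Q(x,0)+Q(x,1)$ is the average of two opposite translates of $P$. Hence $Q$ is a density with mean $(\overline P,\beta)$, where
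\[
\beta=\int Q(x,1)\,dx=\frac12-\frac14\int|P(x+3v)-P(x-3v)|\,dx\ge\frac13 .
\]
Sorting two pairs of reals does not increase their $\ell_1$-distance:
\[
|\max\{a,b\}-\max\{a',b'\}|+|\min\{a,b\}-\min\{a',b'\}|\le|a-a'|+|b-b'| .
\]
Integrating this inequality shows that $Q$ satisfies \eqref{eq:shift} for $v_1,\dots,v_{m-1}$. By induction, there are signs $\eps_1,\dots,\eps_{m-1}$ and a random point $(X,Z)\in\Omega_s\times\{0,1\}$ with $Q(X,Z)>0$ almost surely and
\[
\E X=\overline P+\sum_{g<m}\eps_gv_g,\qquad \Pr[Z=1]=\E Z=\beta .
\]

Since $Q(X,Z)>0$, at least one $\sigma\in\{-3,3\}$ satisfies $P(X+\sigma v)>0$, and both do when $Z=1$. Let $\sigma_-$ and $\sigma_+$ be the smallest and the largest such $\sigma$. The closed interval $[\E\sigma_-,\E\sigma_+]$ lies in $[-3,3]$ and has length at least $6\beta\ge2$. It therefore contains some $\eps_m\in\{-1,1\}$. Let $\sigma$ be $\sigma_-$ or $\sigma_+$ according to an independent coin, biased so that $\E\sigma=\eps_m$. Then $Y=X+\sigma v$ has the required properties.
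\end{proof}

We apply the lemma to a density on the positive orthant. Condition \eqref{eq:shift} is checked by a Fisher information estimate, of the kind used for densities on a cube by \citet{SV}, \citet{GFL} and \citet{KL}.

\begin{corollary}\label{cor:signs}
If $\delta>0$ and $v_1,\dots,v_m\in\R^n$ have Euclidean norm at most $\delta$, then there are signs with $\sum_g\eps_gv_g\ge-27\delta\one$.
\end{corollary}

\begin{proof}
By scaling, assume $\delta=1/9$. Let $p(t)=t^2e^{-t}/2$ for $t>0$ and $p(t)=0$ otherwise. Let $X\in\R^n$ have the continuously differentiable density $P(x)=\prod_jp(x_j)$. We have $\E X_j=3$ and $\E X_j^{-1}=\E X_j^{-2}=1/2$. So the independent variables $\xi_j=p'(X_j)/p(X_j)=2/X_j-1$ have mean $0$ and variance $1$. For $u\in\R^n$, integrating along the segment from $x$ to $x+u$ and using Cauchy--Schwarz gives
\[
\int|P(x+u)-P(x)|\,dx\le\int|\langle u,\nabla P(x)\rangle|\,dx=\E\Big|\sum_ju_j\xi_j\Big|\le\|u\|_2 .
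\]
As $\|6v_g\|_2\le2/3$, Lemma~\ref{lem:split} applies with $s=0$. The resulting point $Y$ lies in the positive orthant almost surely, so $3\cdot\one+\sum_g\eps_gv_g=\E Y\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
First suppose that, for some $t\ge 0$, each $x_g$ is the average of a list of $2^t$ elements of $U_g$, with repetitions allowed. If $t\ge1$, split every list into pairs. To each pair $(u,u')$ attach the vector $v=2^{-t}(u-u')$, whose norm is at most $2^{-t}\delta$. Apply Corollary~\ref{cor:signs} to the vectors of all pairs from all lists. From a pair with sign $\eps$, keep $u$ if $\eps=1$ and keep $u'$ otherwise.

This halves every list. The contribution of a pair to the average of its list changes from $2^{-t}(u+u')$ to $2^{-t}(u+u')+\eps v$. Hence the sum of the averages drops by at most $27\delta\,2^{-t}$ in each coordinate. Repeat until each list has a single element $u_g$. The total drop is at most $27\delta(2^{-t}+\dots+2^{-1})\le27\delta$.

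Arbitrary points $x_g$ are limits of such averages. There are finitely many choices of $(u_1,\dots,u_m)$, so one of them works along a subsequence, and hence in the limit.
\end{proof}

\section{Upper Bound in Theorem~\ref{thm:disc}}\label{sec:upper}

Fix an instance with all $\mu_j(g)\in[0,1]$, and put $c=54\sqrt{n/k}\ge 1$. A \emph{gifting} is a tuple $(S_1,\dots,S_k)$ of disjoint, possibly empty, subsets of $G$. It determines a set of remaining goods and an allowance for each agent:
\[
R=G\setminus(S_1\cup\dots\cup S_k),\qquad w_j=c+\mu_j(S_i)\quad\text{for }j\in N_i .
\]

\begin{lemma}[Gifting]\label{lem:gift}
There is a gifting with $|G\setminus R|\le kc$ such that
\begin{equation}\label{eq:norm}
\sum_{j\in N_i}\left(\frac{\mu_j(g)}{w_j}\right)^2\le\frac{2}{54^2}\qquad\text{for all }g\in R\text{ and }i\in[k].
\end{equation}
\end{lemma}

Before proving the lemma, we show how it gives the upper bound.

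\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:disc}]
Take the gifting from Lemma~\ref{lem:gift}. For $g\in R$ and $i\in[k]$, let $u_g^i\in\R^n$ have $j$-th coordinate $\mu_j(g)/w_j$ for $j\in N_i$, and $0$ for $j\notin N_i$. The vectors $u_g^1,\dots,u_g^k$ have disjoint supports. By \eqref{eq:norm}, the set $U_g=\{u_g^1,\dots,u_g^k\}$ thus has diameter at most $2/54=1/27$.

Apply Theorem~\ref{thm:rounding} with $x_g=\frac1k\sum_iu_g^i$, and give each $g\in R$ to a group $i$ for which $u_g^i$ is the selected vector. We obtain a partition $R=R_1\sqcup\dots\sqcup R_k$. For $j\in N_i$, the $j$-th coordinate of the conclusion, multiplied by $w_j$, reads
\[
\mu_j(R_i)\ge\mu_j(R)/k-w_j .
\]
Put $B_i=S_i\cup R_i$. Since $w_j=c+\mu_j(S_i)$ and $\mu_j(G\setminus R)\le|G\setminus R|\le kc$,
\[
\mu_j(B_i)\ge\frac{\mu_j(R)}k-c\ge\frac{\mu_j(G)}k-2c .
\]
The shortfall is therefore at most $2c=108\sqrt{n/k}$.
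\end{proof}

\subsection{Proof of Lemma~\ref{lem:gift}}

Among the finitely many giftings, choose one that minimizes
\[
\Phi=|G\setminus R|+54^2\sum_{j=1}^n\frac1{w_j}.
\]
The empty gifting has $\Phi=54^2n/c=kc$. So the chosen one satisfies $|G\setminus R|\le\Phi\le kc$.

Now let $g\in R$ and $i\in[k]$. Adding $g$ to $S_i$ raises $|G\setminus R|$ by one and cannot decrease $\Phi$. Hence
\[
\frac1{54^2}\ge\sum_{j\in N_i}\left(\frac1{w_j}-\frac1{w_j+\mu_j(g)}\right)
=\sum_{j\in N_i}\frac{\mu_j(g)}{w_j\,(w_j+\mu_j(g))}
\ge\sum_{j\in N_i}\frac{\mu_j(g)^2}{2w_j^2},
\]
where the last step uses $0\le\mu_j(g)\le1\le w_j$. This is \eqref{eq:norm}. \qed

\section{Lower Bound in Theorem~\ref{thm:disc}}\label{sec:lower}

We first build a team of agents that cannot be nearly satisfied unless it receives more than its share of the goods. The construction follows \citet[Theorem 3.2 and Lemma 4.7]{MM}.

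\begin{lemma}\label{lem:block}
Let $k\ge 2$, and let $r\ge1$ be a power of two. There are a set $D$ of goods and $2r$ valuations $D\to\{0,1\}$ with the following property. If $B\subseteq D$ and $d\in\R$ satisfy $\mu(B)\ge\mu(D)/k-d$ for each of these valuations $\mu$, then
\[
|B|-\frac{|D|}k\ge\frac{\sqrt r}3-2d .
\]
\end{lemma}

\begin{proof}
Let $H\in\{-1,1\}^{r\times r}$ be the Sylvester--Hadamard matrix, so that $H^{\top}H=rI$. Let $D$ be the union of disjoint piles $D_1,\dots,D_r$ of $q=\lfloor k/2\rfloor$ goods each. For each $a\in[r]$ take two valuations, which give every good of $D_b$ the values $(1+H_{ab})/2$ and $(1-H_{ab})/2$, respectively.

Put $z_b=|B\cap D_b|-q/k$. Since $1/3\le q/k\le1/2$, we have $|z_b|\ge1/3$ for all $b$, and so
\[
\|Hz\|_\infty\ge\|Hz\|_2/\sqrt r=\|z\|_2\ge\sqrt r/3 .
\]
The hypothesis says that $\sum_bz_b\pm(Hz)_a\ge-2d$ for every $a$ and both signs. Therefore $|B|-|D|/k=\sum_bz_b\ge\|Hz\|_\infty-2d\ge\sqrt r/3-2d$.
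\end{proof}

\subsection{Proof of the Lower Bound}

If $n<4k$, take $k-1$ goods that every agent values at $1$. Some group gets nothing, so the shortfall is at least $(k-1)/k\ge1/2>\frac14\sqrt{n/k}$.

Suppose now that $n\ge4k$, and let $r\ge1$ be the power of two with $n/(8k)<r\le n/(4k)$. In each group, appoint one \emph{leader}, and form as many disjoint \emph{teams} of size $2r$ as possible from the other members. Let $s_i$ be the number of teams in group $i$, and put $s=\sum_is_i$. At most $2r$ members of each group belong to no team, so
\[
s\ge\frac{n-2rk}{2r}\ge k .
\]
For every team create a separate copy of the set $D$ from Lemma~\ref{lem:block}, called its \emph{block}. Let $G$ be the union of all blocks, and let $L_i$ be the set of goods outside the blocks of the teams of group $i$. The valuations are as follows.
\begin{itemize}
\item The members of a team have the valuations of Lemma~\ref{lem:block} on their block.
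\item The leader of group $i$ values every good of $L_i$ at $1$.
\item All other values are $0$.
\end{itemize}

Consider any partition $G=B_1\sqcup\dots\sqcup B_k$, and let $d$ be its shortfall. The constraint of the leader of group $i$ is $|B_i\cap L_i|-|L_i|/k\ge-d$. Add to it the conclusion of Lemma~\ref{lem:block} for the part of $B_i$ in each of the $s_i$ blocks of this group. These blocks and $L_i$ partition $G$, so
\[
|B_i|-\frac{|G|}k\ge s_i\left(\frac{\sqrt r}3-2d\right)-d .
\]
The left-hand sides sum to zero over $i\in[k]$. Thus $(2s+k)\,d\ge s\sqrt r/3$. Since $s\ge k$, we conclude that
\[
d\ge\frac{\sqrt r}9>\frac1{9\sqrt8}\sqrt{\frac nk}>\frac1{26}\sqrt{\frac nk}.
\]
This completes the proof of Theorem~\ref{thm:disc}, and with it the proofs of Theorems~\ref{thm:main} and~\ref{thm:old}. \qed

\end{document}
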